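# Sharp Thresholds for Tensor Completion by Nonconvex Rank Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to complete a low rank tensor is to rearrange it into matrices and minimize a surrogate for their ranks. With the nuclear norm of the square unfolding, an $I\times I\times I$ tensor needs about $I^2$ entries, although it has only $O(I)$ parameters. We determine how much can be gained by changing both ingredients: the nuclear norm to a Schatten-$p$ quasi-norm with $0<p<1$, and the unfolding to an arbitrary linear map into matrices of any size. For order-3 tensors with bounded multilinear rank, condition number and spikiness, the threshold for exact completion is $\Theta(I^{4-2/p}+I\log I)$ entries. Every linear map fails below it, and a plain sum over unfoldings succeeds above it. Both bounds allow entries to be missing not at random, with unknown propensities. For Gaussian measurements we find the threshold at every order. It is linear in $I$ exactly when $p\le 2/3$.

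## 1 Introduction

Many tensor completion methods reduce the problem to one about matrices. The best known minimizes the sum of the nuclear norms of the mode unfoldings [GRY11]. For an order-$N$ tensor of size $I$ and bounded multilinear rank, this needs order $I^{N-1}$ Gaussian measurements. The square unfolding needs order $I^{\lceil N/2\rceil}$, while minimizing the ranks themselves needs only $O(I)$ [MHWG14]. Combining the nuclear norms of several unfoldings does not close the gap [OJF+15, KSJ19].

Yang, Ding, Wu and Udell [YDWU21] bring the square unfolding to tensors whose entries are missing not at random (MNAR). Their Theorem 3 singles it out among all unfoldings for estimating the observation probabilities, or propensities. Their Theorem 4 states that the resulting algorithm, TenIPS, has relative error $O(N\sqrt{r\log I/I})$ at multilinear rank $(r,\dots,r)$, when the propensities are bounded below by a constant. They close by asking whether nonconvex matrix methods carry over to MNAR tensors.

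We answer this for the standard nonconvex surrogate, the Schatten-$p$ quasi-norm. We also enlarge the choice among unfoldings to all linear maps from tensors to matrices, and ask how small the propensities can then be. Table 1 gives the results. For matrices, nonconvexity cannot improve the exponent of $I$, since the nuclear norm is already nearly optimal. For tensors the exponent falls continuously with $p$, until $p=2/3$.

**Table 1.** Sample size for exact recovery. The last two rows are proved here, with upper and lower bounds matching up to constants.

| surrogate | entries, $N=3$ | Gaussian measurements, $N\ge3$ |
|---|---|---|
| nuclear norm, square unfolding | $I^2$ up to logarithms | $I^{\lceil N/2\rceil}$ |
| $2/3<p<1$, best linear map | $I^{4-2/p}$ | $I^{1+\lfloor (N-1)/2\rfloor(3-2/p)}$ |
| $0<p\le 2/3$, best linear map | $I\log I$ | $I$ |

Two lines of work are closest to ours. The first studies regularizers built from rank-one decompositions. The tensor nuclear norm completes order-3 tensors exactly from about $I^{3/2}$ entries [YZ16], and an atomic norm completes them approximately from $O(I)$ entries [GPY19]. Fan et al. [FDY+23] prove generalization bounds for a Schatten-$p$ quasi-norm defined through the CP decomposition. None of these results concerns surrogates computed from the singular values of matrices.

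The second line concerns matrices that depend linearly on a parameter. Efremenko, Garg, Oliveira and Wigderson [EGOW18] show that a linear map can give a general tensor at most $2^NI^{\lfloor N/2\rfloor}$ times the largest rank that it gives a rank-one tensor; see also [Lov26]. Our Lemma 2 is a Schatten-$p$ analogue of this barrier. Its case $N=1$ follows from the noncommutative Khintchine inequality of Pisier and Ricard [PR17], and its endpoint $p=1$ can be derived from [HP93]. To our knowledge, the lemma for $p<1$ and general $N$ is new, as are the thresholds.

Sections 2 and 3 fix the notation and the observation model. Section 4 describes the estimators. Section 5 states the theorems and proves the lower bounds. The upper bounds are proved in the appendices.

## 2 Notations

**Basics.** We write $[N]=\{1,\dots,N\}$, $x_+=\max(x,0)$, and $\mathrm{Id}$ for an identity matrix. Positive constants $c,C$ may change from line to line. They never depend on $I$ or on the linear map.

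**Matrices and tensors.** Tensors are real and cubical, of order $N$ and size $I\ge2$, except for Tucker cores. The mode-$n$ unfolding of $\mathcal X$ is $\mathcal X^{(n)}$, and $\mathcal X_S$ is the unfolding whose rows are indexed by the modes in $S$. The multilinear rank lists the ranks of the $\mathcal X^{(n)}$. The tensor $\mathcal E_i$ has a one at $i\in[I]^N$ and zeros elsewhere.

**Products.** The symbols $\times_n$, $\odot$ and $\circ$ denote the $n$-mode, entrywise and outer products. A *sign tensor* is an outer product of $N$ vectors in $\{\pm1\}^I$. Sign tensors have rank one and span the space of tensors.

**Schatten quasi-norms.** For a matrix $A$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, let $\|A\|=\sigma_1$ and $\|A\|_p^p=\sum_j\sigma_j^p$. We use the following standard facts, for $0<p\le1$:

- $\|A+B\|_p^p\le\|A\|_p^p+\|B\|_p^p$ and $\|ABA'\|_p\le\|A\|\,\|B\|_p\,\|A'\|$.
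- $A\mapsto\operatorname{tr}A^p$ is concave and increasing on positive semidefinite matrices.
- $v^\top A^pv\le(v^\top Av)^p$ for $A\succeq0$ and unit $v$ (Jensen's inequality).

**Matricizations.** A *matricization* is any nonzero linear map $L$ from tensors to real or complex matrices of any finite size. We write $F_L(\mathcal X)=\|L(\mathcal X)\|_p^p$. Block diagonal maps show that these penalties are closed under weighted sums. They include penalties on reshuffled entries, Hankel embeddings, Koszul flattenings, and slices taken after a Fourier or other fixed transform.

## 3 Problem setting

Each entry of an unknown tensor $\mathcal B$ is observed without noise, independently, with probability $\mathcal P_i$. The propensity tensor $\mathcal P$ is unknown and may depend on $\mathcal B$ in any way. We write $\Omega$ both for the observed set and for its indicator tensor.

We also consider the Gaussian model of [MHWG14]. There the data are $m$ inner products of $\mathcal B$ with independent standard Gaussian tensors.

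Throughout, $0<p<1$ is fixed, and the matricization is chosen before any data are seen.

## 4 Methodology

We study the program
$$\text{minimize } F_L(\mathcal X)\quad\text{subject to $\mathcal X$ agreeing with the observations.}\tag{1}$$
It *recovers* $\mathcal B$ if $\mathcal B$ is its unique global minimizer. Our lower bounds hold for every $L$. Our upper bounds all use
$$F_{\rm all}(\mathcal X)=\sum_{1\in S\subsetneq[N]}\|\mathcal X_S\|_p^p ,$$
which for $N=3$ equals $\sum_{n=1}^3\|\mathcal X^{(n)}\|_p^p$.

The program needs no propensity estimate. Adding observations shrinks the feasible set and so preserves recovery. By coupling the masks, we obtain *monotonicity*: for fixed $\mathcal B$, the probability of recovery is nondecreasing in each propensity.

Two rough counts motivate the exponents. First, keep $m\ge I$ entries of an order-3 sign tensor and set the rest to zero. The penalty of an unfolding changes from $I^{3p/2}$ to about $I(m/I)^{p/2}$, and these are equal at $m=I^{4-2/p}$. Second, a tensor whose unfoldings have rank $R$ has $O(IR^2)$ parameters. With flat spectra and unit penalty, its squared norm is about $R^{1-2/p}$. The product $IR^{3-2/p}$ stops growing with $R$ at $p=2/3$.

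## 5 Sample size analysis

We first show that no matricization distinguishes sign tensors from noise much better than the square unfolding does. This gives the lower bound in Theorem 3. Theorem 4 matches it for order 3, and Theorem 5 treats Gaussian measurements.

### 5.1 Lower bound for all matricizations

The first lemma is a regularized form of a factorization used by Cadilhac [Cad19].

**Lemma 1.** *Let $(L_i)$ be a finite family of real symmetric matrices, not all zero. There are $D\succ0$ and symmetric $W_i$ with*
$$L_i=DW_i+W_iD,\qquad \sum_iW_i^2\preceq \mathrm{Id},\qquad \operatorname{tr}\Big(D^p\sum_iW_i^2\Big)\ge\tfrac12\operatorname{tr}D^p .$$

*Proof.* For $D\succ0$, the map $J_D(W)=DW+WD$ is positive definite on symmetric matrices. Fix $\tau>0$. The function
$$2\operatorname{tr}D+2\tau^2\operatorname{tr}D^{-1}+\sum_i\langle L_i,J_D^{-1}L_i\rangle$$
tends to infinity as $D$ becomes singular or unbounded, so it has a minimizer $D\succ0$. Put $W_i=J_D^{-1}L_i$. The derivative in a symmetric direction $E$ is $2\operatorname{tr}[E(\mathrm{Id}-\tau^2D^{-2}-\sum_iW_i^2)]$. Hence
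$$\sum_iW_i^2=\mathrm{Id}-\tau^2D^{-2}.$$
In particular $D\succeq\tau\,\mathrm{Id}$, so
$$\operatorname{tr}\Big(D^p\sum_iW_i^2\Big)\ge\operatorname{tr}D^p-\tau^p\operatorname{tr}\mathrm{Id}.$$
Also $\|W_i\|\le1$, which gives $\|D\|\ge\max_i\|L_i\|/2$ for every $\tau$. A small enough $\tau$ therefore works. ∎

**Lemma 2.** *Let $N\ge1$ and let $\mathcal R$ be an outer product of $N$ independent uniform sign vectors. Let $\Xi$ be a random tensor with $\mathbb E\,\Xi_i\Xi_j=q\,\mathbf 1(i=j)$. For every matricization $L$,*
$$\mathbb E F_L(\Xi)\le C\,q^{p/2}\big(3^NI^{\lfloor N/2\rfloor}\big)^{1-p/2}\;\mathbb E F_L(\mathcal R),$$
*where $C$ depends only on $p$.*

The proof uses a matrix fourth moment, as do Haagerup and Musat [HM07] for $p=N=1$. Their duality argument is unavailable for $p<1$. We replace it by compression to narrow spectral windows.

*Proof.* Writing a complex matrix as a real one, and passing to the symmetric dilation, each double $F_L$. So we may assume that $L$ takes real symmetric values. Apply Lemma 1 to $L_i=L(\mathcal E_i)$, and put $W(\mathcal X)=\sum_i\mathcal X_iW_i$. Then $L(\mathcal X)=DW(\mathcal X)+W(\mathcal X)D$.

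*Upper bound for $\Xi$.* We have $\mathbb E\,W(\Xi)^2=q\sum_iW_i^2\preceq q\,\mathrm{Id}$. By subadditivity and concavity,
$$\mathbb EF_L(\Xi)\le2\,\mathbb E\operatorname{tr}\big(DW(\Xi)^2D\big)^{p/2}\le2q^{p/2}\operatorname{tr}D^p.\tag{2}$$

*Fourth moment for $\mathcal R$.* Write $W=W(\mathcal R)$. For vectors $z_{ab}$ and independent signs $\epsilon_a$,
$$\mathbb E\Big\|\sum_{a,b}\epsilon_a\epsilon_bz_{ab}\Big\|^2=\Big\|\sum_az_{aa}\Big\|^2+\sum_{a<b}\|z_{ab}+z_{ba}\|^2\le\Big\|\sum_az_{aa}\Big\|^2+2\sum_{a,b}\|z_{ab}\|^2 .$$
Applying this in each mode in turn gives, for a unit vector $v$,
$$\mathbb E\|W^2v\|^2\le\sum_{S\subseteq[N]}2^{|S|}T_S,\qquad T_S=\sum_{a,b\in[I]^S}\Big\|\sum_{c\in[I]^{[N]\setminus S}}W_{(a,c)}W_{(b,c)}v\Big\|^2 .$$
We bound $T_S$ in two ways, using $\sum_iW_i^2\preceq\mathrm{Id}$. For fixed $a$, the block row $[W_{(a,c)}]_c$ has norm at most one, so
$$T_S\le\sum_a\sum_{b,c}\|W_{(b,c)}v\|^2\le I^{|S|}.$$
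Cauchy–Schwarz over $c$ gives instead
$$T_S\le I^{N-|S|}\sum_{a,b,c}\|W_{(a,c)}W_{(b,c)}v\|^2\le I^{N-|S|}.$$
Thus $\mathbb E\,W^4\preceq\Lambda\,\mathrm{Id}$, where $\Lambda=3^NI^{\lfloor N/2\rfloor}$.

*Spectral windows.* Fix a realization of $\mathcal R$ and a real $t\ne0$, and put $\theta=4^{-1/p}$. Let $\Pi$ project onto the eigenvectors of $W$ with eigenvalues between $t$ and $(1+\theta)t$. Then $\Pi W=W\Pi=t(\Pi+E)$ with $\|E\|\le\theta$. With $D_\Pi=\Pi D\Pi$,
$$\Pi L(\mathcal R)\Pi=2tD_\Pi+t(D_\Pi E+ED_\Pi).$$
It follows that
$$F_L(\mathcal R)\ge(2^p-2\theta^p)|t|^p\operatorname{tr}D_\Pi^p\ge\tfrac12|t|^p\operatorname{tr}(\Pi D^p).\tag{3}$$
The last step is Jensen's inequality, applied to an eigenbasis of $D_\Pi$ in the range of $\Pi$.

*Lower bound for $\mathcal R$.* Define a probability measure on the real line by
$$\nu(A)=\frac{\mathbb E\operatorname{tr}(D^p\mathbf 1_A(W))}{\operatorname{tr}D^p}.$$
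Its second moment is at least $1/2$ by Lemma 1, and its fourth moment is at most $\Lambda$. Put $\beta=\mathbb EF_L(\mathcal R)/\operatorname{tr}D^p$. By (3), for every $t>0$,
$$\nu\{t<|x|\le(1+\theta)t\}\le4\beta t^{-p}.$$
The region $|x|>2\sqrt\Lambda$ contributes at most $1/4$ to the second moment. With $t_j=2\sqrt\Lambda(1+\theta)^{-j}$, we obtain
$$\tfrac14\le\sum_{j\ge1}(1+\theta)^2t_j^2\cdot4\beta t_j^{-p}\le C\beta\Lambda^{1-p/2}.$$
So $\operatorname{tr}D^p\le C\Lambda^{1-p/2}\,\mathbb EF_L(\mathcal R)$. Combining this with (2) proves the lemma. ∎

**Theorem 3.** *Let $N\ge3$ and $\delta\in(0,1)$. There is $c=c(N,p,\delta)>0$ with the following property. Let $L$ be any matricization, and let $q\in(0,1]$ satisfy*
$$qI^N\le c\,\max\big\{I^{N-\lfloor N/2\rfloor(2/p-1)},\ I^{Np/2},\ I\log I\big\}.$$
*Then there is a sign tensor $\mathcal B$ such that, whenever all propensities are at most $q$, program (1) recovers $\mathcal B$ with probability at most $\delta$.*

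For $N=3$, the first term in the maximum is $I^{4-2/p}$.

*Proof.* By monotonicity we may take all propensities equal to $q$. Let $\mathcal R$ be independent of $\Omega$, and suppose that
$$\mathbb EF_L(\Omega\odot\mathcal R)\le\delta\,\mathbb EF_L(\mathcal R).\tag{4}$$
The right side is positive, since sign tensors span. Hence some sign tensor $\mathcal B$ has $F_L(\mathcal B)>0$ and $\mathbb EF_L(\Omega\odot\mathcal B)\le\delta F_L(\mathcal B)$. The tensor $\Omega\odot\mathcal B$ is feasible, so Markov's inequality gives the conclusion. We treat the three terms of the maximum in turn.

For the first term, apply Lemma 2 to $\Xi=\Omega\odot\mathcal R$. This gives (4) when $qI^{\lfloor N/2\rfloor(2/p-1)}$ is small.

For the second, apply Lemma 2 with $N=1$ to $\sqrt I$ times a uniformly random coordinate vector. Doing so one mode at a time, with the other factors held fixed, gives
$$I^{-N}\sum_iF_L(I^{N/2}\mathcal E_i)\le C\,\mathbb EF_L(\mathcal R).$$
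By subadditivity,
$$\mathbb EF_L(\Omega\odot\mathcal R)\le q\sum_iF_L(\mathcal E_i)\le CqI^{N-Np/2}\,\mathbb EF_L(\mathcal R).$$
This again gives (4).

For the third, suppose that $qI^N\le\frac14I\log I$. Each mode-1 slice is entirely unobserved with probability $(1-q)^{I^{N-1}}\ge I^{-1/2}$, independently of the others. If $k$ slices are unobserved, flipping their signs gives $2^k$ sign tensors with the same data, and at most one of them is recovered. So $\mathcal R$ is recovered with probability at most $\mathbb E\,2^{-k}\le e^{-\sqrt I/2}$, and so is some fixed sign tensor. This is at most $\delta$ for large $I$. The remaining bounded range of $I$ is covered by the second case after decreasing $c$. ∎

Every competitor in this proof fits the data exactly and has entries in $\{0,\pm1\}$. The theorem therefore still holds if we add the constraint $\|\mathcal X\|_\infty\le1$. It also holds if the equality constraints are replaced by a loss on the observed entries, with true or estimated inverse propensity weights.

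### 5.2 Exact completion: order three

We describe $\mathcal B$ by the same quantities as [YDWU21]: its multilinear rank, condition numbers and spikiness.

**Theorem 4.** *Let $\mathcal B$ be an order-3 tensor of multilinear rank $(r,r,r)$. Assume that $\sigma_1(\mathcal B^{(n)})\le\kappa\,\sigma_r(\mathcal B^{(n)})$ for each $n$, and that $\|\mathcal B\|_\infty\le\alpha I^{-3/2}\|\mathcal B\|_{\rm F}$. There is $C=C(p,r,\kappa,\alpha)$ such that, if*
$$I^3\min_i\mathcal P_i\ge C\big(I^{4-2/p}+I\log I\big),$$
*then minimizing $F_{\rm all}$ recovers $\mathcal B$ with probability at least $1-1/I$.*

Sign tensors have $r=\kappa=\alpha=1$, so Theorems 3 and 4 match up to constants.

At the constant propensities considered for TenIPS, matrix completion of one unfolding already gives exact recovery [CT10]. Theorem 4 allows propensities of order $I^{1-2/p}+I^{-2}\log I$. No single unfolding reaches this level for any $p$, because each of its $I^2$ columns needs an observation. For $p<4/5$, the sample size also falls below the roughly $I^{3/2}$ entries used by polynomial-time methods [BM16, XY19].

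*Proof (sketch; the full proof is in Appendix A).* The main step, Lemma 7, shows that a tensor with bounded penalty and small norm is small on almost all observed entries. We apply it first to the high rank part of $\mathcal X-\mathcal B$, for a competitor $\mathcal X$. This shows that $\mathcal X$ is close to $\mathcal B$. We then apply it to the part of $\mathcal X$ beyond rank $r$. Any change in the Tucker factors produces residuals on $\Omega$, and cancelling them costs more penalty than the change saves. ∎

### 5.3 Gaussian measurements: general order

**Theorem 5.** *Let $N\ge3$, $h=\lfloor(N-1)/2\rfloor$ and $m_*=I^{1+h(3-2/p)_+}$. Consider $m$ Gaussian measurements.*

1. *If $m\le c(N,p,\delta)\,m_*$, then for every matricization some sign tensor is recovered with probability at most $\delta$.*
2. *If $m\ge C(N,p,r)\,m_*$, then with probability at least $1-2e^{-cm}$, minimizing $F_{\rm all}$ recovers every tensor of multilinear rank at most $(r,\dots,r)$.*

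*Proof of part 1.* Put $h'=h$ if $p>2/3$ and $h'=0$ otherwise, and let $N'=2h'+1\le N$. Fix sign vectors in the last $N-N'$ modes, with outer product $\mathcal V$, so that the map $L'(\mathcal Y)=L(\mathcal Y\circ\mathcal V)$ is nonzero.

Up to scaling, the measurements of $\mathcal Y\circ\mathcal V$ are $m\le I^{N'}$ Gaussian measurements of $\mathcal Y$. Let $\Pi$ project onto the span of these measurement tensors, and let $\mathcal R$ be an independent random sign tensor of order $N'$. Then $\Pi\mathcal R$ has the same measurements as $\mathcal R$, and its second moment matrix is $\mathbb E\,\Pi=(m/I^{N'})\,\mathrm{Id}$. Lemma 2 gives
$$\mathbb EF_{L'}(\Pi\mathcal R)\le C(m/I^{N'})^{p/2}I^{h'(1-p/2)}\,\mathbb EF_{L'}(\mathcal R)=C(m/m_*)^{p/2}\,\mathbb EF_{L'}(\mathcal R).$$
We conclude as after (4). Part 2 is proved in Appendix B. ∎

For $N\ge4$ the two observation models have different thresholds. At $p=2/3$, order $I$ Gaussian measurements suffice, while Theorem 3 requires at least order $I^{N/3}$ entries.

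## 6 Conclusion

Nonconvex matrix surrogates do carry over to MNAR tensors, and every $p<1$ gains a power of $I$ over the square unfolding at order three. In the settings of Table 1, no other linear matricization improves on the sum over unfoldings by more than a constant factor.

The results concern exact recovery by global minimizers, and we give no efficient algorithm for (1). We have not optimized the dependence on the rank. Matricizations built from the data are not covered. For sampled entries and $N\ge4$, we do not claim that Theorem 3 is tight, and the exact exponent remains to be found.

## A Proof for Theorem 4

### A.1 Normalization

Here $c,C$ depend only on $p,r,\kappa,\alpha$. We choose three further constants, in this order: a small $\varepsilon$, a large integer $R$, and a large $K$. Put
$$s=\max(p,2/3),\qquad d=K^3\big(I^{3-2/s}+\log I\big),\qquad m=dI,\qquad q=d/I^2 .$$
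If the constant in the theorem is large enough, every propensity is at least $q$. Since propensities are at most one, a large constant also forces $I$ to be as large as we wish in terms of $\varepsilon,R,K$. By monotonicity, we take all propensities equal to $q$.

Scalar functions act entrywise on tensors, and $\phi(t)=\min(1,|t|)$. Define
$$\operatorname{av}\mathcal X=I^{-3}\sum_i\mathcal X_i,\qquad\operatorname{av}_\Omega\mathcal X=m^{-1}\sum_{i\in\Omega}\mathcal X_i,\qquad\|\mathcal X\|_{\rm rms}=I^{-3/2}\|\mathcal X\|_{\rm F},$$
$$\sigma_{n,j}(\mathcal X)=I^{-3/2}\sigma_j(\mathcal X^{(n)}),\qquad f(\mathcal X)=\sum_{n,j}\sigma_{n,j}(\mathcal X)^p .$$
Thus $f$ is a multiple of $F_{\rm all}$.

Scale $\mathcal B$ so that $\|\mathcal B\|_{\rm rms}=1$. Write $\mathcal B=\mathcal G\times_1U_1\times_2U_2\times_3U_3$ with $I^{-1}U_n^\top U_n=\mathrm{Id}$. For $j\le r$,
$$\sigma_{n,j}(\mathcal B)=\sigma_j(\mathcal G^{(n)})\in[1/(\kappa\sqrt r),\,1].$$
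Each row of $\mathcal B^{(n)}$ has norm at most $\alpha I$. Hence each row of $U_n$ has norm at most $\alpha\kappa\sqrt r$.

### A.2 Properties of the mask

**Lemma 6.** *Let $\mathsf V$ be a finite set of tensors, closed under negation, each with $\|\mathcal V\|_\infty\le b$ and $\|\mathcal V\|_{\rm rms}^2\le v$. Let $\psi$ be 1-Lipschitz with $\psi(0)=0$, and put $\ell=\log(I^2|\mathsf V|)$. With probability at least $1-I^{-2}$,*
$$\Psi:=\sup_{\mathcal Y\in\operatorname{conv}\mathsf V}|\operatorname{av}\psi(\mathcal Y)-\operatorname{av}_\Omega\psi(\mathcal Y)|\le8\max\big(\sqrt{v\ell/m},\ b\ell/m\big).$$

*Proof.* Let $\epsilon_i$ be independent signs and $0<\lambda\le1/b$. Symmetrization and the contraction principle [LT91, Theorem 4.12] each cost a factor 2, and give
$$\mathbb Ee^{\lambda m\Psi/4}\le\mathbb E\max_{\mathcal V\in\mathsf V}e^{\lambda\sum_i\epsilon_i\Omega_i\mathcal V_i}\le\sum_{\mathcal V\in\mathsf V}e^{q\sum_i(\cosh(\lambda\mathcal V_i)-1)}\le|\mathsf V|\,e^{\lambda^2vm}.$$
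Apply Markov's inequality with $\lambda=\min(1/b,\sqrt{\ell/(vm)})$. ∎

Let $\mathsf V_0$ be the set of sign tensors. Let $\mathsf V_1$ consist of the tensors $\pm Ie_i\circ y\circ z$, where $e_i$ is a coordinate vector and $y,z$ are columns of $U_2,U_3$, together with their analogues for the other two modes. With probability at least $1-1/I$, all of the following hold.

- **(E1)** Every slice has at most $2d$ observed entries.
- **(E2)** Each $I\times I$ matrix $\Gamma$ obtained by summing $\Omega$ over one mode has the form $\gamma\mathbf 1\mathbf 1^\top+\Gamma_0$, with $0\le\gamma\le d/I$ and $\|\Gamma_0\|\le C\sqrt d$.
- **(E3)** $\operatorname{av}\phi(\mathcal Y)\le\operatorname{av}_\Omega\phi(\mathcal Y)+CR^5/K$ for all $\mathcal Y\in R^5\operatorname{conv}\mathsf V_0$.
- **(E4)** $\operatorname{av}|\mathcal Y|\le\operatorname{av}_\Omega|\mathcal Y|+Ct/K$ for all $t\ge0$ and $\mathcal Y\in t\operatorname{conv}\mathsf V_1$.

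Indeed, (E1) is a Chernoff bound. Lemma 6 gives (E3), with $b=R^5$, $v=R^{10}$ and $\ell\le CI$. It gives (E4) by homogeneity, with $b\le CI$, $v=I$ and $\ell\le C\log I$.

For (E2), put $a=1/s-1>0$. The entries of $\Gamma$ are independent binomials with mean $d/I\le I^{-a}$, for large $I$. So with probability $1-O(I^{-2})$ they are all at most $\lceil6/a\rceil$. In that case $\Gamma$ is the sum of the 0–1 matrices $\mathbf 1(\Gamma\ge t)$ over $1\le t\le\lceil6/a\rceil$. Each has independent, identically distributed entries, and their entry means sum to at most $d/I$.

We now use [LR15, Theorem 5.2]. It states that a graph on $n$ vertices, with independent edges of probability at most $d'/n$ and $d'\ge\log n$, has adjacency matrix within $C\sqrt{d'}$ of its mean in operator norm, with probability at least $1-n^{-2}$. Applying it to each of these bipartite graphs, with $n=2I$ and $d'=2d$, proves (E2).

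The rest of the proof is deterministic, given (E1)–(E4).

### A.3 Observed entries of a tensor with bounded penalty

The next proof applies Cauchy–Schwarz across slices, a device familiar from the refutation of random 3-XOR instances (see [BM16]). We first rescale two modes by fractional powers of their Gram matrices.

**Lemma 7.** *Every tensor $\mathcal T$ with $\|\mathcal T\|_{\rm rms}\le1$ satisfies*
$$\operatorname{av}_\Omega\phi(\mathcal T)\le Cf(\mathcal T)\big(K^{-1}+\|\mathcal T\|_{\rm rms}^{1-s}\big).$$

*Proof.* For $n=2,3$, put
$$\rho_n=I^{-3}\mathcal T^{(n)}\mathcal T^{(n)\top},\qquad H_n=\rho_n^{1/2-s/4}.$$
Let $\eta=\operatorname{tr}\rho_2^{s/2}+\operatorname{tr}\rho_3^{s/2}$. Since $s\ge p$ and all $\sigma_{n,j}(\mathcal T)\le1$, we have $\eta\le f(\mathcal T)$.

Taking inverses on the ranges, let $\mathcal W=\mathcal T\times_2H_2^{-1/2}\times_3H_3^{-1/2}$. Then $\mathcal T=\mathcal W\times_2H_2^{1/2}\times_3H_3^{1/2}$. Since $H_n^{-2}\rho_n=\rho_n^{s/2}$, Cauchy–Schwarz gives
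$$\|\mathcal W\|_{\rm F}^2=\langle\mathcal T\times_2H_2^{-1},\ \mathcal T\times_3H_3^{-1}\rangle\le I^3\eta .$$

Call an index $j$ of mode $n\in\{2,3\}$ *heavy* if $(\rho_n^{s/2})_{jj}>K/I$. There are at most $\eta I/K$ heavy indices. By (E1), observed entries with a heavy index contribute at most $2\eta/K$ to $\operatorname{av}_\Omega\phi(\mathcal T)$.

Let $\mathcal S$ equal the sign of $\mathcal T$ on the other observed entries, and zero elsewhere. These entries contribute at most $m^{-1}\langle\mathcal S,\mathcal T\rangle\le m^{-1}\sqrt{I^3\eta\,M}$, where
$$M=\sum_{i,j,k,j',k'}\mathcal S_{ijk}\,\mathcal S_{ij'k'}\,(H_2)_{jj'}(H_3)_{kk'} .$$
Let $V_n$ be $H_n\odot H_n$ with its heavy rows and columns set to zero. It is positive semidefinite by the Schur product theorem. Let $\Gamma_n$ be the matrix in (E2) indexed by modes $1$ and $n$. From $|xy|\le(x^2+y^2)/2$ and (E2),
$$M\le\frac12\sum_{n=2,3}\|\Gamma_nV_n^{1/2}\|_{\rm F}^2\le C\sum_{n=2,3}\Big(\frac{d^2}I\,\mathbf 1^\top V_n\mathbf 1+d\operatorname{tr}V_n\Big).$$
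For the first term,
$$\mathbf 1^\top V_n\mathbf 1\le\|H_n\|_{\rm F}^2=\operatorname{tr}\rho_n^{1-s/2}\le\eta\,\|\mathcal T\|_{\rm rms}^{2-2s}.$$
For the second, note that $H_n=(\rho_n^{s/2})^{1/s-1/2}$, and that $1/s-1/2\le1$ because $s\ge2/3$. Jensen's inequality gives $(H_n)_{jj}^2\le((\rho_n^{s/2})_{jj})^{2/s-1}$. Summing over the indices that are not heavy,
$$\operatorname{tr}V_n\le\eta\,(K/I)^{2/s-2}.$$
Since $m=dI$, these bounds give
$$m^{-1}\langle\mathcal S,\mathcal T\rangle\le C\eta\Big(\|\mathcal T\|_{\rm rms}^{1-s}+K^{1/s-1}\sqrt{I^{3-2/s}/d}\Big).$$
The last term in the parentheses is at most $K^{1/2}K^{-3/2}=1/K$. ∎

We also need to control the remainder of a truncated higher-order SVD.

**Lemma 8.** *Let $Q_n$ project onto the top $k$ left singular vectors of $\mathcal X^{(n)}$. Put $\mathcal Z=\mathcal X\times_1Q_1\times_2Q_2\times_3Q_3$, $\mathcal T=\mathcal X-\mathcal Z$, and $\eta_k=\sum_n\sum_{j>k}\sigma_{n,j}(\mathcal X)^p$. Then*
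$$\|\mathcal T\|_{\rm rms}^2\le\sum_n\sum_{j>k}\sigma_{n,j}(\mathcal X)^2\le\min\big\{k^{1-2/p}f(\mathcal X)^{2/p},\ \eta_k^{2/p}\big\},$$
$$f(\mathcal T)\le\min\{4f(\mathcal X),\ (1+3k)\eta_k\}.$$

*Proof.* The first inequality is the standard truncation bound [DDV00]. The second follows from $\sigma_{n,k}(\mathcal X)^p\le f(\mathcal X)/k$ and from comparing the $\ell_2$ and $\ell_p$ norms.

Next, $\mathcal T^{(n)}=(\mathrm{Id}-Q_n)\mathcal X^{(n)}+Q_n\mathcal T^{(n)}$, and the last matrix has rank at most $k$. Hence $f(\mathcal T)\le\eta_k+3k^{1-p/2}\|\mathcal T\|_{\rm rms}^p$. Substitute the two bounds on $\|\mathcal T\|_{\rm rms}$. ∎

### A.4 Every competitor is close to the true tensor

Let $\mathcal X$ be feasible with $f(\mathcal X)\le f(\mathcal B)$, and put $\Delta=\mathcal X-\mathcal B$. Our goal is $\Delta=0$. We first show that $\|\Delta\|_{\rm rms}\le\varepsilon$.

We have $f(\Delta)\le2f(\mathcal B)\le6r$, and so $\|\Delta\|_{\rm rms}\le C$. Apply Lemma 8 to $\Delta$ with $k=R$. This gives $\Delta=\mathcal Z+\mathcal T$, with $f(\mathcal T)\le C$ and $\|\mathcal T\|_{\rm rms}\le CR^{-1/2}\le1$. On $\Omega$ we have $\mathcal Z=-\mathcal T$, so Lemma 7 gives
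$$\operatorname{av}_\Omega\phi(\mathcal Z)\le C\big(K^{-1}+R^{-(1-s)/2}\big).$$

Write $\mathcal Z$ in Tucker form, with $I\times R$ factors whose columns are orthogonal of norm $\sqrt I$. The core has Frobenius norm at most $C$, so the absolute values of its entries sum to at most $CR^{3/2}$. In each factor, at most a $1/R$ fraction of the rows have norm greater than $R$. Set these rows to zero, and call the resulting tensor $\mathcal Z'$.

Then $\mathcal Z'$ is $\mathcal Z$ with at most a $3/R$ fraction of its entries set to zero. It lies in $CR^{9/2}\operatorname{conv}\mathsf V_0\subseteq R^5\operatorname{conv}\mathsf V_0$. By (E3),
$$\operatorname{av}\phi(\Delta)\le\operatorname{av}\phi(\mathcal Z')+3/R+\|\mathcal T\|_{\rm rms}\le C\big(R^{-(1-s)/2}+R^5/K\big).$$
Since $|x|\le\phi(x)+|x|\sqrt{\phi(x)}$, Cauchy–Schwarz gives
$$t:=\operatorname{av}|\Delta|\le C\sqrt{\operatorname{av}\phi(\Delta)}.$$
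So $t$ is as small as we wish, once $R$ and then $K$ are large.

The tensor $I^{-3}\mathcal X\times_1U_1^\top\times_2U_2^\top\times_3U_3^\top$ is within $Ct$ of $\mathcal G$, because the rows of the $U_n$ are bounded. Compression does not increase singular values. Hence $\sigma_{n,j}(\mathcal X)\ge\sigma_{n,j}(\mathcal B)-Ct$ for $j\le r$. As $\sigma_{n,j}(\mathcal B)\ge c$, this gives
$$\sigma_{n,j}(\mathcal X)^p\ge\sigma_{n,j}(\mathcal B)^p-Ct\qquad(j\le r).$$
The inequality $f(\mathcal X)\le f(\mathcal B)$ now forces $\sigma_{n,j}(\mathcal X)^p\le\sigma_{n,j}(\mathcal B)^p+Ct$ for $j\le r$, and $\sum_{j>r}\sigma_{n,j}(\mathcal X)^p\le Ct$. Therefore $\|\mathcal X\|_{\rm rms}^2\le1+Ct$, and
$$\|\Delta\|_{\rm rms}^2=\|\mathcal X\|_{\rm rms}^2-1-2\operatorname{av}(\mathcal B\odot\Delta)\le Ct\le\varepsilon^2 .$$

### A.5 Every close competitor equals the true tensor

Now apply Lemma 8 to $\mathcal X$ with $k=r$, and reuse the letters: $\mathcal X=\mathcal Z+\mathcal T$. By the Eckart–Young theorem, $\|\mathcal T\|_{\rm rms}\le\sqrt3\,\varepsilon$. Thus $\|\mathcal Z-\mathcal B\|_{\rm rms}\le3\varepsilon$. Since $(\mathrm{Id}-Q_n)\mathcal Z^{(n)}=0$ and $\sigma_r(\mathcal G^{(n)})\ge c$,
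$$\|(\mathrm{Id}-Q_n)U_n\|_{\rm F}\le C\varepsilon\sqrt I .\tag{5}$$

**Choice of factors.** For a vector $a$, write $\tilde a=a/\max(1,\|a\|)$. For a matrix $A$, let $\tilde A$ be the result of clipping each row in this way. We claim that the range of $Q_n$ has a basis $U_n+A_n$ with
$$\|A_n\|_{\rm F}\le C\varepsilon\sqrt I,\qquad U_n^\top\tilde A_n=0 .\tag{6}$$

Drop the index $n$. For an $r\times r$ matrix $E$ with $\|E\|_{\rm F}\le\varepsilon$, put $A(E)=QU(\mathrm{Id}+E)-U$. By (5), $\|A(E)\|_{\rm F}\le C\varepsilon\sqrt I$, and
$$I^{-1}U^\top A(E)=E-I^{-1}U^\top(\mathrm{Id}-Q)U(\mathrm{Id}+E)$$
is within $C\varepsilon^2$ of $E$. Since $\|a-\tilde a\|\le\|a\|^2$ and the rows of $U$ are bounded, clipping $A(E)$ changes this matrix by at most $C\varepsilon^2$.

For small $\varepsilon$, the continuous map $E\mapsto E-I^{-1}U^\top\tilde A(E)$ therefore sends the ball $\|E\|_{\rm F}\le\varepsilon$ into itself. Brouwer's theorem gives a fixed point, which satisfies (6). The matrix $U+A$ has full column rank, so its columns are a basis of the range of $Q$.

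We can now write
$$\mathcal Z=(\mathcal G+\mathcal D)\times_1(U_1+A_1)\times_2(U_2+A_2)\times_3(U_3+A_3).$$
Put $e=\|\mathcal D\|_{\rm F}$. Replacing each $U_n$ by $U_n+A_n$ moves $\mathcal B$ by at most $C\varepsilon$ in rms norm, and each $U_n+A_n$ has least singular value at least $\sqrt I/2$. Hence $e\le C\varepsilon$.

Denote the rows of $U_1,U_2,U_3$ by $u_i,v_j,w_k$, and those of $A_1,A_2,A_3$ by $a_i,b_j,c_k$. Put
$$x_i=\|\tilde a_i\|,\quad y_j=\|\tilde b_j\|,\quad z_k=\|\tilde c_k\|,\qquad\omega=e+\frac1I\sum_{i}(x_i+y_i+z_i)\le C\varepsilon .$$
We show that $\omega=0$.

**The penalty of the remainder is at most $C\omega$.** Discarding the rows with $\|a_i\|>1$ shows that
$$I^{-1}(U_1+A_1)^\top(U_1+A_1)\succeq(1-C\omega)\,\mathrm{Id},$$
and the same holds in the other modes. So for $j\le r$,
$$\sigma_{n,j}(\mathcal X)\ge\sigma_{n,j}(\mathcal Z)\ge\sigma_{n,j}(\mathcal B)-C\omega .$$
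As before, $f(\mathcal X)\le f(\mathcal B)$ gives $\eta_r\le C\omega$. Lemma 8 then gives $f(\mathcal T)\le C\omega$. On $\Omega$ we have $\mathcal Z-\mathcal B=-\mathcal T$, so by Lemma 7,
$$\operatorname{av}_\Omega\phi(\mathcal Z-\mathcal B)\le C\omega\big(K^{-1}+\varepsilon^{1-s}\big).\tag{7}$$

**The linearized change has size at least $c\omega$.** View the cores as trilinear forms, and define
$$\mathcal Y_{ijk}=\mathcal D(u_i,v_j,w_k)+\mathcal G(\tilde a_i,v_j,w_k)+\mathcal G(u_i,\tilde b_j,w_k)+\mathcal G(u_i,v_j,\tilde c_k).$$
By (6), the average of $\mathcal Y_{ijk}\,u_i\circ v_j\circ w_k$ over all indices is $\mathcal D$. Thus $e\le C\operatorname{av}|\mathcal Y|$.

For fixed $i$, the average of $\mathcal Y_{ijk}\,v_j\circ w_k$ over $j,k$ is $\mathcal D(u_i,\cdot,\cdot)+\mathcal G(\tilde a_i,\cdot,\cdot)$. The second summand has norm at least $cx_i$. Thus $I^{-1}\sum_ix_i\le C\operatorname{av}|\mathcal Y|$, and likewise for $y$ and $z$. So $\omega\le C\operatorname{av}|\mathcal Y|$.

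Expanding each of the four terms of $\mathcal Y$ slice by slice shows that $\mathcal Y\in C\omega\operatorname{conv}\mathsf V_1$. By (E4), for large $K$,
$$\omega\le C\operatorname{av}_\Omega|\mathcal Y|.\tag{8}$$

**The linearization error is small.** Put $\pi_{ijk}=x_iy_j+x_iz_k+y_jz_k+e(x_i+y_j+z_k)$. We claim that, entrywise,
$$|\mathcal Y|\le C\phi(\mathcal Z-\mathcal B)+C\pi .\tag{9}$$
Since $|\mathcal Y|\le C$, it suffices to prove this with $|\mathcal Z-\mathcal B|$ in place of $\phi(\mathcal Z-\mathcal B)$. There are three cases.

- None of $a_i,b_j,c_k$ has norm above one. Then $(\mathcal Z-\mathcal B-\mathcal Y)_{ijk}$ consists of terms containing at least two of $\mathcal D,a_i,b_j,c_k$. Each is at most $C\pi_{ijk}$ in absolute value.
- Exactly one has norm above one, say $a_i$. Then $\mathcal Y_{ijk}$ and $(\mathcal Z-\mathcal B)_{ijk}/\|a_i\|$ are both within $C(e+y_j+z_k)$ of $\mathcal G(\tilde a_i,v_j,w_k)$. This is at most $C\pi_{ijk}$, because $x_i=1$.
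- At least two have norm above one. Then $\pi_{ijk}\ge1$.

This proves (9). By (E2) and $0\le x_i,y_j\le1$,
$$m^{-1}\sum_{(i,j,k)\in\Omega}x_iy_j=\frac{x^\top\Gamma y}{dI}\le\omega^2+\frac{C\omega}{\sqrt d}.$$
The other two products satisfy the same bound. By (E1), the terms with $e$ contribute at most $2\omega^2$. So $\operatorname{av}_\Omega\pi\le C\omega(\varepsilon+K^{-1})$.

Combining this with (7), (8) and (9) gives
$$\omega\le C\big(\varepsilon^{1-s}+K^{-1}\big)\,\omega .$$
Here $s<1$, and $C$ does not depend on $\varepsilon,R,K$. For small $\varepsilon$ and large $K$ we get $\omega=0$. Then $\mathcal Z=\mathcal B$ and $f(\mathcal T)=0$, so $\mathcal X=\mathcal B$. ∎

## B Proof for Theorem 5, part 2

Here constants depend only on $N,p,r$. Put $s=\max(p,2/3)$, so that $m_*=I^{1+h(3-2/s)}$. For a set $\mathsf K$ of tensors, let $w(\mathsf K)=\mathbb E\sup_{\mathcal X\in\mathsf K}\langle\mathcal M,\mathcal X\rangle$, where $\mathcal M$ is standard Gaussian.

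We use Gordon's escape theorem [Ver18, Theorem 9.4.7]. If $\mathsf K$ lies in the unit sphere and $m\ge Cw(\mathsf K)^2$, then the kernel of $m$ Gaussian measurements misses $\mathsf K$ with probability at least $1-2e^{-cm}$.

**Reduction to a width bound.** Every unfolding of $\mathcal B$ has rank at most $\bar r=r^N$. Suppose that $\mathcal X=\mathcal B+\Delta$ has $F_{\rm all}(\mathcal X)\le F_{\rm all}(\mathcal B)$. By Weyl's inequalities,
$$\sum_S\sum_{j>\bar r}\sigma_j(\mathcal X_S)^p\le\sum_S\sum_{j\le\bar r}\big(\sigma_j(\mathcal B_S)^p-\sigma_j(\mathcal X_S)^p\big)\le2^N\bar r\,\|\Delta\|_{\rm F}^p,$$
and $\sigma_{j+\bar r}(\Delta_S)\le\sigma_j(\mathcal X_S)$. Therefore $F_{\rm all}(\Delta)\le3\cdot2^N\bar r\,\|\Delta\|_{\rm F}^p$. It suffices to prove that $w(\mathsf K)\le C\sqrt{m_*}$ for
$$\mathsf K=\{\Delta:\ \|\Delta\|_{\rm F}=1,\ F_{\rm all}(\Delta)\le3\cdot2^N\bar r\}.$$

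**Width at a fixed rank.** This is a covering argument for tensor trains, as in [RSS17]. Let $\mathsf T_R$ contain the tensors with $\|\mathcal X\|_{\rm F}\le1$ and $\operatorname{rank}\mathcal X_{[k]}\le R$ for all $1\le k<N$. Put $r_k=\min(R,I^k,I^{N-k})$ for $0\le k\le N$. Successive SVDs, padded with zeros, write each such tensor as
$$\operatorname{vec}\mathcal X=(V_1\otimes\mathrm{Id})(V_2\otimes\mathrm{Id})\cdots V_N,\qquad V_k\in\mathbb R^{r_{k-1}I\times r_k},\quad\|V_k\|\le1 .$$
The product is 1-Lipschitz in each factor, for the operator norm. So for $0<\varepsilon\le1$, the set $\mathsf T_R$ is covered by $(3N/\varepsilon)^{d_R}$ balls of radius $\varepsilon$, where
$$d_R=\sum_kr_{k-1}Ir_k\le NIR\min(R,I^h)\le Nm_*R^{2/s-1}.$$
The first inequality uses $\min(k-1,N-k)\le h$. The second uses $\min(R,I^h)\le R^{2/s-2}I^{h(3-2/s)}$, which holds because $2/3\le s\le1$. Dudley's entropy bound gives
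$$w(\mathsf T_R)\le C\sqrt{m_*}\,R^{1/s-1/2}.$$

From now on $R$ and $R'$ range over $1,2,4,\dots$. Define
$$g=\sup_RR^{1/2-1/s}\sup_{\mathcal X\in\mathsf T_{3R}}\langle\mathcal M,\mathcal X\rangle .$$
Each inner supremum is a 1-Lipschitz function of $\mathcal M$, so it has variance at most one. Hence
$$\mathbb Eg\le C\sqrt{m_*}+\sum_RR^{1/2-1/s}\le C\sqrt{m_*}.$$

**Summing over ranks.** Let $\Delta\in\mathsf K$. By [Ose11, Theorem 2.2], there is a tensor $\Delta_R$ whose unfoldings along $[1],\dots,[N-1]$ have rank at most $R$, and which satisfies
$$\|\Delta-\Delta_R\|_{\rm F}\le\varepsilon_R:=\Big(\sum_k\sum_{j>R}\sigma_j(\Delta_{[k]})^2\Big)^{1/2}.$$
Grouping the singular values into dyadic blocks gives $\varepsilon_R\le\sum_k\sum_{R'\ge R}\sqrt{R'}\,\sigma_{R'}(\Delta_{[k]})$. Therefore
$$\sum_RR^{1/s-1/2}\varepsilon_R\le C\sum_k\sum_{R}R^{1/s}\sigma_R(\Delta_{[k]})\le C\sum_k\Big(\sum_RR\,\sigma_R(\Delta_{[k]})^s\Big)^{1/s}\le C\sum_k\|\Delta_{[k]}\|_s\le C .$$

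Finally, write $\Delta=\Delta_1+\sum_R(\Delta_{2R}-\Delta_R)$, a finite sum. We have $\Delta_1\in C\,\mathsf T_3$ and $\Delta_{2R}-\Delta_R\in2\varepsilon_R\mathsf T_{3R}$. Thus $\langle\mathcal M,\Delta\rangle\le Cg$ for every $\Delta\in\mathsf K$, and so $w(\mathsf K)\le C\sqrt{m_*}$. ∎
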